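# The Sampling Cost of Growing Coherence in Graph Spectral Compressed Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many uniformly random vertex samples are needed to recover all linear compressible signals on a graph, in the worst case over graph Fourier bases with a prescribed growth of coherence. For every growth profile, the answer is the sum of a coupon collector term and an explicit term with no logarithmic factor. It is attained by a band-weighted $\ell_1$ decoder, and no decoder does better by more than a constant factor. In particular, the coherence exponent $s-1$ in a theorem of Zhu and Rabbat can be raised to any exponent below $s-\frac12$ and no further, while their error bound improves to $O(SK^{-s})$. We also show that the unweighted decoder in their theorem has to be modified.

## 1 Introduction

Compressed sensing recovers a signal from a few random rows of an orthogonal matrix, provided that the entries of the matrix are uniformly small [1]. For matrices with entries of equal modulus, Burstein, Iosevich and Krause [2] recently obtained a restricted isometry bound that is sharp for Walsh matrices. The eigenbasis of a graph Laplacian usually falls outside this theory, because its high-frequency eigenvectors can be localized on a few vertices. It is therefore natural to measure coherence one group of columns at a time.

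**Definition 1.** Let $\Phi$ be a real $N\times N$ matrix with columns $\phi_1,\dots,\phi_N$ and $\Phi^T\Phi=NI$. The coherence of an index set $T$ is $\mu(T)=\max_{i\in T}\|\phi_i\|_\infty$.

Zhu and Rabbat [3] consider coefficient vectors $x$ whose truncations $x_k$ to the first $k$ entries obey $\|x-x_k\|_2\le Sk^{-s}$. They assume $\mu(T_j)\le Cj^{s-1}$ on consecutive blocks $T_j$ of length $K$. Their Theorem 3.1 asserts that $\ell_1$ decoding from $O(K\ln(K/\delta))$ samples achieves
$$\|x-x^*\|_2\le C_0\ln\lceil N/K\rceil\,SK^{-s}+2\|x-x_K\|_1/\sqrt K\tag{1}$$
with probability $1-\delta$. Their argument uses the restricted amplification property of [4], which does not depend on $x$. Accordingly, we study guarantees in which one sample set serves all signals.

The strongest related guarantees we know concern least squares. For exactly bandlimited signals [5], or for one signal fixed in advance [6], only the first $K$ columns need to be incoherent. For a whole class the remaining columns matter. Hilbert balls are treated in [7, 8], and classes defined by linear approximation errors are treated by Krieg and Ullrich [9]. These works either adapt the sampling density to the basis or pay for the largest row norm in the high frequencies. In both cases, matrix concentration multiplies the high-frequency contribution by a logarithm.

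How much does growing coherence really cost under uniform sampling? We find the exact order. The logarithm on the high frequencies can be removed, and their cost saturates once their coherence exceeds $\sqrt K$ times that of the first block.

## 2 Notation and Definition

The graph signal with coefficients $x$ is $\Phi x$. The sample $\Omega=(v_1,\dots,v_M)$ consists of independent uniform vertices, and $\Phi_\Omega$ is the matrix of the corresponding rows. Fix $K\le N$ and $\delta\in(0,1)$.

**Definition 2.** The class of $s$-linear compressible signals of size $S>0$ is
$$\mathbb L_s(S)=\{x\in\mathbb R^N:\ \|x-x_k\|_2\le Sk^{-s}\text{ for }1\le k\le N\}.$$

**Definition 3.** The bands are $B_0=\{1,\dots,K\}$ and $B_\ell=\{i\le N:2^{\ell-1}K<i\le2^\ell K\}$ for $\ell\ge1$. A *profile* is a sequence $1\le\mu_0\le\mu_1\le\cdots\le\infty$ with $\mu_0<\infty$. The matrix $\Phi$ *obeys* the profile if $\mu(B_\ell)\le\mu_\ell$ for every nonempty band. We put
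$$d=\mu_0^2K,\qquad \Gamma=\sum_{\ell\ge1}2^{-\ell(s-1/2)}\min\{\mu_\ell,\sqrt d\},\qquad M_*=d\ln\frac{2K}{\delta}+K\Gamma^2 .$$

**Definition 4.** Let $\ell_*$ be the first $\ell\ge1$ with $\mu_\ell>\sqrt d$, or $\infty$ if there is none. Put $\nu_\ell=\mu_\ell$ for $\ell<\ell_*$ and $\nu_\ell=(\ell-\ell_*+1)\sqrt d$ for $\ell\ge\ell_*$. Define
$$\sigma_\ell=2\nu_\ell\sqrt{2^\ell K},\qquad w_\ell=1+\frac{\sigma_\ell}{\sqrt M},\qquad \|z\|_w=\sum_{\ell\ge1}w_\ell\|z_{B_\ell}\|_2 .$$
Given data $y$ and a noise level $\eta\ge0$, *band-weighted $\ell_1$ decoding* returns any solution $x^*$ of
$$\min_z\|z\|_w\quad\text{s.t.}\quad\|\Phi_\Omega z-y\|_2\le\eta\sqrt M.\tag{2}$$

This is the convex block $\ell_1$ program of [10], with weights that follow the coherence as in [11]. It uses the profile, but neither $s$ nor $S$.

## 3 Main Result

**Theorem 3.1.** *There are absolute constants $C_1,C_2$ with the following property. Let $\Phi$ obey a profile and let $M\ge C_1d\ln(2K/\delta)$. With probability at least $1-\delta$, simultaneously for all $x,y,\eta$ with $\|\Phi_\Omega x-y\|_2\le\eta\sqrt M$,*
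$$\|x-x^*\|_2\le C_2\|x\|_w+8\eta.\tag{3}$$
*On the same event, for every $s>\frac12$ and every $x\in\mathbb L_s(S)$,*
$$\|x-x^*\|_2\le C_s\Big(1+\Gamma\sqrt{K/M}\Big)SK^{-s}+8\eta,\tag{4}$$
*where $C_s$ depends only on $s$. Thus $O(M_*)$ noiseless samples give error at most $2C_sSK^{-s}$, whatever the value of $N$.*

**Theorem 3.2.** *For $s>0$ and $A\ge1$ there are $c,K_0>0$, depending only on $s$ and $A$, with the following property. Take any $K\ge K_0$, any profile, any $\delta\le\frac14$ and any $1\le M\le cM_*$. There is a weighted graph with simple Laplacian spectrum whose ordered eigenbasis obeys the profile, and for which, with probability at least $2\delta$, some $x\in\mathbb L_s(S)$ satisfies*
$$\Phi_\Omega x=0,\qquad\|x\|_2\ge ASK^{-s}.$$
*On this event every decoder has error at least $ASK^{-s}$ on $x$ or on $-x$.*

So $M_*$ is the exact order of the worst-case sample complexity, for every profile. For $s\le\frac12$ we have $\Gamma=\infty$, and no sample size independent of $N$ suffices.

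**Corollary 3.3.** *Let $s>\frac12$, $\delta\le\frac14$, and let $K$ be large. Under the hypothesis $\mu(T_j)\le Cj^r$, where $C\ge1$ and $r\ge0$, the number of samples necessary and sufficient for error $O(SK^{-s})$ on $\mathbb L_s(S)$ has the following order. The constants depend only on $C,r,s$.*

| Coherence growth | Number of samples |
|---|---|
| $r<s-\frac12$ | $K\ln(K/\delta)$ |
| $r=s-\frac12$ | $K\ln^2K+K\ln(1/\delta)$ |
| $r>s-\frac12$ | $K^{2-(2s-1)/(2r)}+K\ln(1/\delta)$ |
| only $\mu(T_1)\le C$ is assumed | $K^2+K\ln(1/\delta)$ |

The first row contains the hypothesis of [3]. At the same sample size, it removes both the logarithm and the $\ell_1$ term from (1).

To compare with later work, let $\tilde\Gamma$ be the series $\Gamma$ without the cap $\sqrt d$, summed over the nonempty bands. The argument of [9, Section 3.1], run with uniform samples, asks for $M$ at least of order $K\tilde\Gamma^2\ln M$. This already yields the first row for least squares. In the other rows $\tilde\Gamma$ is unbounded as $N$ grows. The advances here are the removal of the logarithm for every profile, the cap, and the matching lower bound.

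Some change of decoder is unavoidable, because (1) is false as stated.

**Proposition 3.4.** *Let $D\ge\max\{K^2,4M^2\}$ be a power of two and let $N=2D$. There is a Laplacian eigenbasis with $\mu(T_j)\le j$ for all $j$ such that, with probability at least $7/8$, unweighted $\ell_1$ decoding of $x=(1,0,\dots,0)$ has error at least $1/2$.*

Indeed, take $s=2$, $S=1$, $M$ of order $K\ln K$ and the least admissible $D$. The right side of (1) then tends to zero as $K\to\infty$.

The main step in our proof is Theorem 4.2. It replaces restricted amplification by a weaker property: a high-frequency signal cannot match a low-frequency signal on samples carrying most of the latter's energy. We borrow from [2] the device of correcting one approximation through successive amplitude levels, charging all corrections to one potential, and counting the corrections on a doubled sample. Here two such approximations are coupled, and the second is corrected only on level sets of the first. This is what saves the logarithm. The individual corrections are classical perceptron steps, and the dyadic bands follow [9].

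## 4 Proof

We use the following form of the matrix Chernoff inequality.

**Lemma 4.1** ([12, Theorem 1.1]). *Let $X$ be a sum of independent positive semidefinite $K\times K$ matrices of norm at most $d$. Let $m_-$ and $m_+$ be the extreme eigenvalues of $\mathbb EX$. For $0\le t\le1$,*
$$P(\lambda_{\min}(X)\le(1-t)m_-)\le Ke^{-t^2m_-/(2d)},\qquad P(\lambda_{\max}(X)\ge2m_+)\le K(e/4)^{m_+/d}.$$

**Theorem 4.2.** *Let $\varepsilon=10^{-8}$. Let $(a,b)\in\mathbb R^K\times\mathbb R^n$ be a random pair with finitely many values, such that*
$$\|a\|_2^2\le d\le M,\qquad\|b\|_2^2\le M,\qquad\mathbb Eaa^T\preceq I,\qquad\mathbb Ebb^T\preceq I.$$
*Let $(a_i,b_i)_{i\le M}$ be independent copies. Suppose that $\tau\ge0$ and $M\ge10^7d\,(\ln(24KM/d)+\tau)$. Outside an event of probability at most $2e^{-\tau}$, the bound $\sum_ia_ia_i^T\preceq2MI$ implies*
$$\sum_{i=1}^M\langle a_i,u\rangle^2\,\mathbf 1\big\{|\langle b_i,\beta\rangle|\ge\tfrac12|\langle a_i,u\rangle|\big\}\le\frac M4\quad\text{for all }\|u\|_2\le1,\ \|\beta\|_2\le\varepsilon.\tag{5}$$

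These hypotheses do not give bounded amplification. If $b$ is $\sqrt M$ times a random coordinate vector of $\mathbb R^M$, then $\|M^{-1}\sum_i b_ib_i^T\|$ is the maximal load of $M$ balls in $M$ bins, which is typically of order $\ln M/\ln\ln M$.

*Proof.* Write $f_j=\langle a_j,u\rangle$ and $g_j=\langle b_j,\beta\rangle$.

*Step 1: a second sample.* Suppose the implication fails, and fix a violating pair $(u,\beta)$. Draw $M$ further copies, called ghost points. By Markov's inequality, with conditional probability at least $1/2$, the ghost sums of $f_j^2$, $\|a_j\|_2^2$ and $g_j^2$ are at most $6M$, $6KM$ and $6\varepsilon^2M$. In that case
$$\sum_{j\le2M}f_j^2\le8M,\qquad\sum_{j\le2M}\|a_j\|_2^2\le8KM,\qquad\sum_{j\text{ ghost}}g_j^2\le6\varepsilon^2M.\tag{6}$$
It suffices to show that, with probability at least $1-e^{-\tau}$, no pair $(u,\beta)$ satisfies (6) and violates (5).

Generate the two samples by first drawing $2M$ points, and then tossing a fair coin for each $i\le M$ to decide which of $i$ and $M+i$ is real. Put $\omega_j=1$ for real points and $\omega_j=-1$ for ghost points. Condition on the $2M$ points. We may assume the middle inequality of (6), which does not involve the coins.

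*Step 2: a family of test sets.* Let $t_k=2^{-k}\sqrt d$ for $0\le k\le k_*$, where $k_*$ is the first index with $t_k\le1/4$. Let $J=\{j:a_j\ne0\}$. A *record* of depth $k$ is a sequence of integer vectors $(p_0,q_0,\dots,p_k,q_k)$. Starting from $u_{-1}=0$ and $\beta_{-1}=0$, it defines recursively
$$\begin{aligned}
u_k&=u_{k-1}+\frac{t_k}4\sum_{j\in J}p_{kj}\frac{a_j}{\|a_j\|_2^2},&&p_k\in\mathbb Z^J,\\
\Lambda_k&=\{j:|\langle a_j,u_k\rangle|\ge t_k\}\setminus(\Lambda_0\cup\dots\cup\Lambda_{k-1}),\\
\beta_k&=\beta_{k-1}+\frac{t_k}{8M}\sum_{j\in\Lambda_k}q_{kj}b_j,&&q_k\in\mathbb Z^{\Lambda_k},\\
E_k&=\{j\in\Lambda_k:|\langle b_j,\beta_k\rangle|\ge t_k/4\}.
\end{aligned}$$
These objects do not depend on the coins. Give level $k$ the cost
$$c_k=2+\sum_{j\in J}|p_{kj}|\ln\frac{24KM}{\|a_j\|_2^2}+\|q_k\|_1\ln\frac1\varepsilon+3\varepsilon|\Lambda_k|.$$
For $0\le z\le\frac12$ we have $\sum_{p\in\mathbb Z}z^{|p|}=\frac{1+z}{1-z}\le e^{3z}$. Fix the earlier levels, and sum first over $q_k$ and then over $p_k$. This gives
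$$\sum_{p_k,q_k}e^{-c_k}\le e^{-2}\exp\Big(3\sum_j\frac{\|a_j\|_2^2}{24KM}\Big)\le e^{-1}.$$
Hence $e^{-(c_0+\dots+c_k)}$ sums to less than $1$ over all records of all depths.

For a fixed set $E$, the sum $\sum_{j\in E}\omega_j$ is a sum of at most $|E|$ independent signs. By Hoeffding's inequality and a union bound, with probability at least $1-e^{-\tau}$ every record satisfies
$$\sum_{j\in E_k}\omega_j\le\sqrt{2|E_k|(c_0+\dots+c_k+\tau)}.\tag{7}$$
Assume (7), and suppose that $(u,\beta)$ satisfies (6) and violates (5). We derive a contradiction.

*Step 3: the record of $(u,\beta)$.* At level $k$, start from $\hat u=u_{k-1}$. While some $j\le2M$ has $|\langle a_j,u-\hat u\rangle|>t_k/4$, add $\pm t_ka_j/(4\|a_j\|_2^2)$ to $\hat u$, with the sign of this inner product. Each step lowers $\|u-\hat u\|_2^2$ by at least $t_k^2/(16\|a_j\|_2^2)$, so the process stops. Its net signed step counts define $p_k$, and hence $u_k$ and $\Lambda_k$.

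Next start from $\hat\beta=\beta_{k-1}$. While some $j\in\Lambda_k$ has $|\langle b_j,\beta-\hat\beta\rangle|>t_k/8$, add $\pm t_kb_j/(8M)$ in the same way. Each step lowers $\|\beta-\hat\beta\|_2^2$ by at least $t_k^2/(64M)$. This defines $q_k$.

The two squared distances are initially at most $1$ and $\varepsilon^2$. Therefore
$$\sum_{k,j}\frac{t_k^2|p_{kj}|}{\|a_j\|_2^2}\le16,\qquad\sum_kt_k^2\|q_k\|_1\le64\varepsilon^2M.\tag{8}$$
For $j\in\Lambda_k$ we have $\frac34t_k\le|f_j|\le\frac52t_k$. The upper bound holds because $j$ was not selected at an earlier level, or because $|f_j|\le\sqrt d$ when $k=0$. The sets $\Lambda_k$ are disjoint, so (6) gives
$$\sum_kt_k^2|\Lambda_k|\le15M.\tag{9}$$

*Step 4: the contradiction.* An index outside all the $\Lambda_k$ has $|f_j|\le5/16$. Such indices contribute less than $M/8$ to (5). An index $j\in\Lambda_k$ counted in (5) has $|g_j|\ge3t_k/8$, and so lies in $E_k$. Since (5) fails,
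$$\sum_kt_k^2\,\#\{j\in E_k\text{ real}\}>\frac4{25}\cdot\frac M8=\frac M{50}.$$
Every $j\in E_k$ has $|g_j|\ge t_k/8$. By (6), the same sum over ghost points is at most $384\varepsilon^2M\le M/100$. Thus
$$\sum_kt_k^2\sum_{j\in E_k}\omega_j>\frac M{100}.\tag{10}$$

On the other hand, $z\ln(24KM/z)$ increases on $(0,d]$, and $\varepsilon\ln(1/\varepsilon)\le1/e$. So (8), (9) and the hypothesis on $M$ give
$$\Delta:=d\tau+\sum_kt_k^2c_k\le d\tau+3d+16d\ln\frac{24KM}d+69\varepsilon M\le\frac M{4\cdot10^5}.$$
Since $\sum_{k\ge i}t_k^2\le\frac43t_i^2$, we have $\sum_kt_k^2(c_0+\dots+c_k+\tau)\le\frac43\Delta$. By (7), (9) and Cauchy–Schwarz, the left side of (10) is at most $\sqrt{40M\Delta}\le M/100$. This is a contradiction. □

We next apply Theorem 4.2 to all bands at once.

**Theorem 4.3.** *Under the hypotheses of Theorem 3.1, with probability at least $1-\delta$, every $h\in\mathbb R^N$ satisfies*
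$$\|h\|_2\le\frac4{\sqrt M}\|\Phi_\Omega h\|_2+\Big(1+\frac{\sqrt2}\varepsilon\Big)\|h\|_w.\tag{11}$$

*Proof.* Call a vertex $v$ *good* if $\sum_{i\in B_\ell}\phi_i(v)^2\le\sigma_\ell^2$ for all $\ell\ge1$. For $\ell<\ell_*$ this inequality always holds. Its left side has mean $|B_\ell|\le2^{\ell-1}K$, so Markov's inequality gives
$$P(v\text{ is not good})\le\sum_{q\ge1}\frac1{8dq^2}\le\frac1{4d}.$$
For good $v$, let $a(v)$ and $b_\ell(v)$ be the restrictions of row $v$ to $B_0$ and $B_\ell$. For other $v$, let these vectors be zero. Each row of $\Phi$ has squared norm at most $d$ on $B_0$, so $\frac34I\preceq\mathbb Eaa^T\preceq I$. The concatenation of the $b_\ell$ has second moment matrix at most $I$.

*The first band.* Apply Lemma 4.1 to the vectors $a(v_i)$ with $t=1/3$ for the lower bound, and to the unmodified rows on $B_0$ for the upper bound. Except with probability $2Ke^{-M/(24d)}\le\delta/2$,
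$$\tfrac M2I\preceq\sum_ia(v_i)a(v_i)^T\preceq2MI.\tag{12}$$

*The high bands.* Put $L=\lceil\log_2(4K(M/d)^2/\delta)\rceil$. The Gram matrix of $b_\ell(v_1),\dots,b_\ell(v_M)$ has diagonal entries at most $\sigma_\ell^2$. Each off-diagonal entry has second moment at most $\mathbb E\|b_\ell\|_2^2\le2^\ell K$. Also $\sigma_\ell^2\ge2^\ell d$, since $\nu_\ell\ge\mu_0$. So the off-diagonal part has Frobenius norm above $\sigma_\ell^2$ with probability at most
$$M^22^\ell K/\sigma_\ell^4\le K(M/d)^22^{-\ell}.$$
Except with probability $\delta/4$, the Gram matrix therefore has norm at most $2\sigma_\ell^2$ for every $\ell>L$. Then, for all $h$,
$$\Big(\sum_i\langle b_\ell(v_i),h_{B_\ell}\rangle^2\Big)^{1/2}\le\sqrt{2M}\,w_\ell\|h_{B_\ell}\|_2\qquad(\ell>L).\tag{13}$$

*The middle bands.* There are $\binom{2L}L\le4^L$ vectors $\mathbf n=(n_1,\dots,n_L)$ of positive integers with sum at most $2L$. For each of them define
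$$b^{\mathbf n}=\Big(\sqrt{n_\ell/(2L)}\;b_\ell/w_\ell\Big)_{1\le\ell\le L}.$$
This vector has squared norm at most $M$ and second moment matrix at most $I$. Apply Theorem 4.2 to each pair $(a,b^{\mathbf n})$ with $\tau=L\ln4+\ln(8/\delta)$. Its hypothesis holds when $C_1$ is large, because
$$\ln(24KM/d)+\tau=O\big(\ln(M/d)+\ln(2K/\delta)\big).$$
The exceptional events have total probability at most $\delta/4$. So, with probability at least $1-\delta$, we have (12), (13), and (5) for every $\mathbf n$.

*Combining the bands.* Fix $h$ and put $R=\sum_{1\le\ell\le L}w_\ell\|h_{B_\ell}\|_2$. Choose $n_\ell=1+\lfloor Lw_\ell\|h_{B_\ell}\|_2/R\rfloor$, or $n_\ell=1$ if $R=0$. Let $\beta=(\sqrt{2L/n_\ell}\,w_\ell h_{B_\ell})_{1\le\ell\le L}$. Then
$$\sum_\ell n_\ell\le2L,\qquad\|\beta\|_2\le\sqrt2R,\qquad\langle b^{\mathbf n},\beta\rangle=\sum_{1\le\ell\le L}\langle b_\ell,h_{B_\ell}\rangle.$$
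Since $\|h\|_2\le\|h_{B_0}\|_2+\|h\|_w$, inequality (11) holds if $\|h_{B_0}\|_2\le\sqrt2R/\varepsilon$.

Otherwise rescale so that $\|h_{B_0}\|_2=1$, which gives $\|\beta\|_2\le\varepsilon$. Put $f_i=\langle a(v_i),h_{B_0}\rangle$ and $g_i=\langle b^{\mathbf n}(v_i),\beta\rangle$. By (5) and (12), the indices with $|g_i|<|f_i|/2$ contribute at least $M/4$ to $\sum_if_i^2$. Hence $\sum_i(f_i+g_i)^2\ge M/16$.

The number $f_i+g_i+\sum_{\ell>L}\langle b_\ell(v_i),h_{B_\ell}\rangle$ equals $(\Phi_\Omega h)_i$ if $v_i$ is good, and is zero otherwise. The triangle inequality and (13) now give
$$1\le4\|\Phi_\Omega h\|_2/\sqrt M+4\sqrt2\,\|h\|_w,$$
which implies (11). □

*Proof of Theorem 3.1.* Assume (11). The feasible sublevel sets of (2) are then compact, so a minimizer exists. Since $x$ is feasible, $h=x-x^*$ satisfies $\|h\|_w\le2\|x\|_w$ and $\|\Phi_\Omega h\|_2\le2\eta\sqrt M$. This proves (3).

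For $x\in\mathbb L_s(S)$ we have $\|x_{B_\ell}\|_2\le S(2^{\ell-1}K)^{-s}$, and so
$$\|x\|_w\le2^sSK^{-s}\Big(\sum_{\ell\ge1}2^{-s\ell}+2\sqrt{K/M}\sum_{\ell\ge1}2^{-\ell(s-1/2)}\nu_\ell\Big).$$
In the last series, the terms with $\ell<\ell_*$ are terms of $\Gamma$. The others add up to the $\ell_*$-th term of $\Gamma$ times $\sum_{q\ge1}q2^{-(q-1)(s-1/2)}<\infty$. This proves (4). □

The negative results use the following observation.

**Lemma 4.4.** *If $\Phi^T\Phi=NI$ and $\phi_1\equiv1$, then $\Phi$ is the ordered Laplacian eigenbasis of a weighted graph with simple spectrum.*

*Proof.* The symmetric matrix $N^{-1}\sum_{i\ge2}(1+\gamma i)\phi_i\phi_i^T$ has zero row sums. At $\gamma=0$ its off-diagonal entries equal $-1/N$, so they remain negative for small $\gamma>0$. It is then a Laplacian with strictly increasing eigenvalues on $\phi_1,\dots,\phi_N$. □

*Proof of Theorem 3.2.* Norms of functions refer to the uniform probability measure, so they equal the Euclidean norms of the coefficients.

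Put $\theta=\frac12(2A)^{-1/s}$ and $K_0=(16/\theta)^2$. Let $k$ and $\rho_0$ be the largest powers of two not exceeding $\theta K$ and $\mu_0^2$, and let $n=k\rho_0$. For $\ell\ge1$, let $\rho_\ell$ be the largest power of two not exceeding $\min\{\mu_\ell^2,n\}$. Put $D_\ell=2^{\ell-1}\rho_\ell/\rho_0$, which is a positive integer and a power of two. Then
$$n\ge\theta d/4,\qquad nD_\ell\ge\frac{\theta^2}{32}\,2^\ell K\min\{\mu_\ell^2,d\}.\tag{14}$$

*The basis.* The construction has a parameter $L\ge1$, chosen below. Let $G=Y\times Z_1\times\dots\times Z_L$, where each factor is a power of $\mathbb Z/2$, with $|Z_\ell|=D_\ell$ and $|Y|\ge2^LK+2$. Fix a nontrivial character $\xi$ of $Y$. The vertex set is $\{1,\dots,n\}\times G$, and we call $\{j\}\times G$ the $j$-th cell.

For a power of two $\rho\le n$, cut $\{1,\dots,n\}$ into $\rho$ equal intervals. On each interval take the Walsh functions, multiplied by $\sqrt\rho$ and extended by zero. Together they form an orthonormal basis $\mathcal W_\rho$. Let $\mathcal W'_\rho$ consist of the $n/\rho$ functions on the first interval.

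For a character $\chi$ of $G$, set $\rho(\chi)=\rho_0$ if $\chi=\xi$. Set $\rho(\chi)=\rho_\ell$ if $\chi=\xi\zeta$ with $\zeta$ a nontrivial character of $Z_\ell$, and set $\rho(\chi)=1$ otherwise. The products $W\chi$ with $W\in\mathcal W_{\rho(\chi)}$ form an orthonormal basis, which we order as follows.

1. The constant comes first, followed by the $k$ functions $W\xi$ with $W\in\mathcal W'_{\rho_0}$.
2. For $1\le\ell\le L$, band $B_\ell$ receives all $W\xi\zeta$ with $W\in\mathcal W'_{\rho_\ell}$ and $\zeta$ a nontrivial character of $Z_\ell$. There are at most $nD_\ell/\rho_\ell=2^{\ell-1}k\le|B_\ell|$ of them.
3. The free positions up to $2^LK$ receive characters of $Y$ other than $1$ and $\xi$.
4. All remaining functions come afterwards. They are bounded by $\sqrt{\rho_L}\le\mu_L$.

This basis obeys the profile, and Lemma 4.4 supplies the graph.

*The signals.* For $j\le k$, let $H_j$ equal $\sqrt n\,\xi$ on the $j$-th cell and zero elsewhere. It is a unit vector in the span of $\phi_2,\dots,\phi_{k+1}$. Put $\lambda=(1-2^{-s})(\theta/2)^s$ and consider functions
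$$F=H_j+\sum_{\ell=1}^LF_\ell,\qquad F_\ell\in\operatorname{span}\{\phi_i:i\in B_\ell\},\quad\|F_\ell\|\le\lambda2^{-s\ell}.\tag{15}$$
Let $x$ be the coefficient vector of $\frac12Sk^{-s}F$. For $\ell\ge1$, its part in $B_\ell\cup B_{\ell+1}\cup\cdots$ has norm at most $\frac12S(2^\ell K)^{-s}$. Its part in $B_0$ has norm $\frac12Sk^{-s}$ and vanishes after position $k+1$. Hence $x\in\mathbb L_s(S)$ and $\|x\|_2\ge\frac12Sk^{-s}\ge ASK^{-s}$.

It remains to find a function (15) that vanishes on the sample. Since $M\le cM_*$, one of the following cases holds.

*Case 1: $M\le2cd\ln(2K/\delta)$.* This is the classical coupon collector obstruction. Take $L=1$, and let $U$ count the unsampled cells among the first $k$. By (14), for small $c$,
$$\mathbb EU=k(1-1/n)^M\ge k4^{-M/n}\ge k(2K/\delta)^{-1/2}\ge4\delta,$$
where the last step uses $K\ge K_0$. Since $1-2/n\le(1-1/n)^2$, we have $\mathbb EU^2\le\mathbb EU+(\mathbb EU)^2$. Thus $P(U>0)\ge4\delta/(1+4\delta)\ge2\delta$. On this event take $F=H_j$ for an unsampled cell.

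*Case 2: $M\le2cK\Gamma^2$.* Put $R=2\sqrt{M/n}$. By (14),
$$\sum_{\ell\ge1}2^{-s\ell}\sqrt{D_\ell}\ge\frac{\theta R}{16\sqrt c}.$$
Choose $L$ so that the first $L$ terms add up to at least half of the right side. Let $J=\{1\le\ell\le L:D_\ell\ge R^2\}$. The terms with $D_\ell<R^2$ add up to at most $R/(2^s-1)$. So, for small $c$,
$$Q:=\sum_{\ell\in J}2^{-s\ell}\sqrt{D_\ell}\ge R/\lambda.$$

By Markov's inequality, with probability at least $\frac12\ge2\delta$, at most $2M/n=R^2/2$ samples fall in the first cell. For $\ell\in J$, define $\psi_\ell$ on $Z_\ell$ to be $1$ at the $Z_\ell$-coordinates of these samples, $-1$ at equally many other points, and zero elsewhere. This is possible because $D_\ell\ge R^2$.

Since $\psi_\ell$ has mean zero, $H_1\psi_\ell$ lies in the span of band $B_\ell$. Its norm is at most $R/\sqrt{D_\ell}$. Therefore
$$F=H_1\Big(1-\frac1Q\sum_{\ell\in J}2^{-s\ell}\sqrt{D_\ell}\,\psi_\ell\Big)$$
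has the form (15), and it vanishes at every sample. □

*Proof of Corollary 3.3.* A basis with $\mu(T_j)\le Cj^r$ obeys the profile $\mu_\ell=C2^{r\ell}$. Conversely, a basis obeying the profile $\mu_0=C$, $\mu_\ell=C2^{r(\ell-1)}$ satisfies $\mu(T_j)\le Cj^r$. For both profiles,
$$\Gamma\asymp\sum_{\ell\ge1}2^{-\ell(s-1/2)}\min\{2^{r\ell},\sqrt K\}.$$
In the first three rows this has order $1$, $\ln K$ and $K^{1/2-(2s-1)/(4r)}$ respectively. In the last row take $\mu_\ell=\infty$ for $\ell\ge1$, which gives $\Gamma\asymp\sqrt K$. Now apply Theorems 3.1 and 3.2. □

*Proof of Proposition 3.4.* The vertices are the pairs $(j,t)\in\{1,\dots,D\}\times\{\pm1\}$. Take first the $D$ Walsh functions of $j$, starting with the constant. Then take $\phi_{D+i}(j,t)=\sqrt D\,t\,\mathbf 1\{j=i\}$ for $i\le D$. Lemma 4.4 applies. A block $T_m$ containing an index above $D$ has $m>D/K\ge\sqrt D$, so the coherence condition holds.

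With probability at least $1-M^2/(2D)\ge7/8$, the samples $(j_i,t_i)$ have distinct first coordinates. Then $D^{-1/2}\sum_it_i\phi_{D+j_i}$ equals $1$ at every sample, as does $\Phi x$. Its coefficients have $\ell_1$ norm $M/\sqrt D\le1/2$. Every $\ell_1$ minimizer therefore has $\|x^*\|_2\le1/2$, whereas $\|x\|_2=1$. □

## 5 Conclusion

Recovering all $s$-linear compressible graph signals to accuracy $O(SK^{-s})$ takes order $\mu_0^2K\ln(2K/\delta)+K\Gamma^2$ uniform samples, and band-weighted $\ell_1$ decoding attains this order. For power-law coherence, the budget $K\ln K$ suffices exactly when the exponent is below $s-\frac12$. The lower bound is a worst case over weighted graphs of unrestricted size, so a particular graph may need fewer samples. We have made no attempt to optimize the constants.

## References

[1] E. Candès and J. Romberg, "Sparsity and incoherence in compressive sampling," *Inverse Problems*, vol. 23, pp. 969–985, 2007.

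[2] W. Burstein, A. Iosevich, and B. Krause, "Fourier ratio and restricted isometry via entropic descent," arXiv:2609.22568, 2026.

[3] X. Zhu and M. Rabbat, "Graph spectral compressed sensing," McGill University, Tech. Rep., 2011.

[4] R. Baraniuk, V. Cevher, M. Duarte, and C. Hegde, "Model-based compressive sensing," *IEEE Trans. Inform. Theory*, vol. 56, pp. 1982–2001, 2010.

[5] G. Puy, N. Tremblay, R. Gribonval, and P. Vandergheynst, "Random sampling of bandlimited signals on graphs," arXiv:1511.05118, 2015.

[6] A. Cohen, M. Davenport, and D. Leviatan, "On the stability and accuracy of least squares approximations," *Found. Comput. Math.*, vol. 13, pp. 819–834, 2013.

[7] L. Kämmerer, T. Ullrich, and T. Volkmer, "Worst-case recovery guarantees for least squares approximation using random samples," arXiv:1911.10111, 2019.

[8] M. Moeller and T. Ullrich, "$L_2$-norm sampling discretization and recovery of functions from RKHS with finite trace," arXiv:2009.11940, 2020.

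[9] D. Krieg and M. Ullrich, "Function values are enough for $L_2$-approximation: Part II," arXiv:2011.01779, 2020.

[10] Y. Eldar and M. Mishali, "Robust recovery of signals from a structured union of subspaces," *IEEE Trans. Inform. Theory*, vol. 55, pp. 5302–5316, 2009.

[11] H. Rauhut and R. Ward, "Interpolation via weighted $\ell_1$ minimization," arXiv:1308.0759, 2013.

[12] J. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, pp. 389–434, 2012.
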